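\documentclass[11pt]{article}
\usepackage{lmodern}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{Latent nodes of degree two in a Hüsler--Reiss Markov tree: identifiability and inference beyond the max-stable limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov tree whose adjacent pairs have max-stable Hüsler--Reiss distributions is attracted by a tree-structured Hüsler--Reiss distribution. When some variables are latent, this limit determines the edge parameters if and only if all latent nodes have degree at least three. We ask what the Markov tree itself determines, and we find that it is enough to observe the leaves. The second-order term in the joint upper tail of two variables reveals the number of edges between them, the parameters of these edges, and their order. In particular, the Hüsler--Reiss copulas generate a free semigroup under the Markov product. From the $k$ largest of $n$ observations, latent nodes of degree two can be detected and located consistently if and only if $k/n^{2/3}\to\infty$, and the optimal rate is $n/k^{3/2}$. A rank-based estimator attains this rate and remains consistent under additive noise with finite variance. Finally, for a nonparametric class of max-stable edge distributions, a polynomial factor in the joint lower tail of two variables counts the edges between them, so that the leaves still determine the whole tree.
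\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} multivariate extremes; Markov tree; latent variables; Hüsler--Reiss distribution; second-order condition; Markov product; minimax rate}

\section{Introduction}

Graphical models describe the joint extremes of many variables in terms of a few local ones. On a tree, the local building blocks are bivariate. Conditionally on a large value at one node, a regularly varying Markov tree behaves like a system of products of independent edge increments \citep{segers20}. The same structure underlies the extremal tree models of \citet{eh20} and \citet{ev22}.

Think of two gauges on a river, with no tributary joining in between. A flood may pass through several ungauged lakes or weirs on its way from one gauge to the other. In a tree model, these sites are latent nodes of degree two. Can the two gauges tell how many such nodes there are, and how strong the dependence is on each reach between them?

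The literature suggests that they cannot. Latent nodes of degree two are routinely excluded from latent tree models as redundant \citep{choi11}. For extremes, \citet[Proposition~3.1]{ams21} prove that the parameters of a tree-structured Hüsler--Reiss limit are identifiable if and only if every latent node has degree at least three. They point out that observing all leaves is not sufficient. \citet[Proposition~4.6]{as23} extend the criterion to block graphs, where a latent node has to belong to three cliques. \citet{et24} treat latent variables in more general Hüsler--Reiss graphical models. All three papers draw their information from the limit distribution.

Our object is the Markov tree $Z^*$ by which \citet{ams21} motivate their model and from which, after adding noise, they simulate. Its adjacent pairs have max-stable Hüsler--Reiss distributions. Markov trees with max-stable pairs are also the basis of the method of \citet{hps24}. By \citet{ps16}, the vector $Z^*$ is not max-stable as soon as it has three components. Its tail therefore differs from the limit by a second-order term. Such a term is usually treated as a bias, to be avoided by a high threshold or removed by a correction \citep{fdm15}.

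Our main result is that this term contains all the information on the latent nodes that the limit has lost. For any two nodes, an explicit transform of the second-order term is, up to a vanishing remainder, a sum of exponentials. There is one exponential for each intermediate node, and its exponent gives the position of that node. Hence the parameters of $Z^*$ are identifiable if and only if all leaves are observed, and the tree need not be known. In the language of \citet{dno92}, a Markov product of Hüsler--Reiss copulas determines its factors and their order. The corresponding product of tail dependence functions \citep{ss21} retains only the sum of the squared parameters.

We then determine how much data this takes. With $k$ exceedances out of $n$ observations, the optimal rate is $n/k^{3/2}$. The threshold $k\asymp n^{2/3}$ is also the point at which the second-order term, of size $k/n$, overtakes the sampling error $k^{-1/2}$. In the range $k=o(n^{2/3})$, where inference based on the limit is asymptotically unbiased, no method can improve on the degree-three criterion. For $k\gg n^{2/3}$, the leaves suffice.

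The paper is organized as follows. Section~\ref{sec:model} introduces the model and expands its tail. Identifiability is the subject of Section~\ref{sec:latent}, and estimation that of Section~\ref{sec:estim}. In Section~\ref{sec:other} we leave the Hüsler--Reiss family and identify the tree nonparametrically. Section~\ref{sec:concl} concludes. The Appendix contains the proofs not given in the text.

\section{The model -- definition and properties}\label{sec:model}

\subsection{Preliminaries}

\paragraph{Trees.}
Let $\T=(V,E)$ be a finite undirected tree. A leaf is a node of degree one. We write $m(a,b)$ for the number of edges on the path from $a$ to $b$, and $E_o$ for the set of edges directed away from a node $o$. A set $U\subseteq V$ with $|U|\ge2$ indexes the observable variables; the other nodes are latent.

\paragraph{The bivariate Hüsler--Reiss distribution.}
Let $\Phi$ and $\phi$ be the standard normal distribution function and density. The distribution of \citet{hr89} with parameter $\theta\in(0,\infty)$ has stable tail dependence function (stdf)
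\[
l_\theta(x,y)=x\,\Phi(g)+y\,\Phi(\theta-g),\qquad g=\frac\theta2+\frac1\theta\ln\frac xy,\qquad x,y>0 .
\]
Since $x\phi(g)=y\phi(\theta-g)$, we have
\begin{equation}\label{eq:deriv}
\partial_x l_\theta=\Phi(g),\quad \partial_y l_\theta=\Phi(\theta-g),\quad \partial_\theta l_\theta=x\phi(g),\quad q_\theta:=-\partial_x\partial_y l_\theta=\frac{\phi(g)}{\theta y}.
\end{equation}
The function $q_\theta$ is symmetric. If $\ln N_\theta\sim\mathcal N(\theta^2/2,\theta^2)$, then $q_\theta(x,\cdot)$ is the density of $xN_\theta$, and
\begin{equation}\label{eq:mom}
\P(xN_\theta>y)=\Phi(g),\qquad \mu_\theta(s):=\E[N_\theta^s]=e^{\theta^2s(s+1)/2}.
\end{equation}

\paragraph{Notation.}
For functions, $\|\cdot\|$ is the supremum norm on $[0,1]^2$. For vectors, $|\cdot|$ is the maximum norm. The positive constants $c$ and $K$ may change from line to line.

\subsection{Model definition}

A \emph{model} is a pair $\omega=(\T,\theta)$ with $\theta\in(0,\infty)^E$. As in \citet[Section~2.3]{ams21}, let $Z^*=(Z^*_v,v\in V)$ be globally Markov with respect to $\T$, with unit-Fréchet margins and with a max-stable Hüsler--Reiss pair with parameter $\theta_e$ on each edge $e$.

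We work with the unit-exponential variables $Y_v=1/Z_v^*$. The upper tail of $Z^*$ corresponds to small values of $Y$. For an edge $e=(a,b)$ we have $\P(Y_a>x,Y_b>y)=\exp\{-l_{\theta_e}(x,y)\}$. Put
\[
A_\theta(x,y)=\frac{\Phi(g)\Phi(\theta-g)}{q_\theta(x,y)},\qquad C_\theta(x,y)=l_\theta(x,y)-x .
\]
Both functions are non-negative and homogeneous of order one. The transition density along an edge with parameter $\theta$ is $q_\theta(1+A_\theta)e^{-C_\theta}$. For any root $o$, the density of $Y$ is thus
\begin{equation}\label{eq:dens}
e^{-y_o}\prod_{e=(a,b)\in E_o}\bigl\{q_{\theta_e}(1+A_{\theta_e})e^{-C_{\theta_e}}\bigr\}(y_a,y_b).
\end{equation}

\subsection{Second-order expansion of the joint tail}

Let $\eps\in(0,1]$. By homogeneity, the density of $Y/\eps$ is $\eps\,\lambda_\theta(x)L_{\theta,\eps}(x)$, where
\[
\lambda_\theta(x)=\prod_{e=(a,b)\in E_o}q_{\theta_e}(x_a,x_b),\qquad
L_{\theta,\eps}(x)=e^{-\eps x_o}\prod_{e=(a,b)\in E_o}\bigl\{(1+\eps A_{\theta_e})e^{-\eps C_{\theta_e}}\bigr\}(x_a,x_b).
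\]
Neither factor depends on the root. For every $u\in V$, the restriction of $\lambda_\theta$ to $\{x_u\le1\}$ is a probability density. Under it, $x_u$ is uniform on $(0,1)$, the ratio $x_b/x_a$ is distributed as $N_{\theta_e}$ for $e=(a,b)\in E_u$, and all these variables are independent. This is the tail tree of \citet{segers20} on the reciprocal scale. The derivative of $L_{\theta,\eps}$ at $\eps=0$ is
\begin{equation}\label{eq:D}
D_\theta(x)=-x_o+\sum_{e=(a,b)\in E_o}(A_{\theta_e}-C_{\theta_e})(x_a,x_b).
\end{equation}

For distinct nodes $a$ and $b$, let $\vt=\vt_{ab}=(\theta_1,\ldots,\theta_m)$ list the parameters on the path from $a$ to $b$, in order. Put
\[
\tau_0=0,\qquad \tau_j=\theta_1^2+\cdots+\theta_j^2,\qquad p=p_{ab}=\tau_m .
\]
We call $p_{ab}$ the path sum, and we think of $\tau_j$ as the position of the $j$th node. The variables on the path follow the same model on a chain with nodes $0,\ldots,m$. In terms of this chain, define
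\begin{align*}
R_{\vt,\eps}(x,y)&=\eps^{-1}\P(Y_a\le\eps x,\,Y_b\le\eps y)=\int_{\{x_0\le x,\,x_m\le y\}}\lambda_\vt L_{\vt,\eps},\\
R_\vt(x,y)&=\int_{\{x_0\le x,\,x_m\le y\}}\lambda_\vt,\qquad
B_\vt(x,y)=\int_{\{x_0\le x,\,x_m\le y\}}\lambda_\vt D_\vt .
\end{align*}
The functions $R_\vt$ and $B_\vt$ are homogeneous of orders one and two. A product of independent copies of $N_{\theta_1},\ldots,N_{\theta_m}$ is distributed as $N_{\sqrt p}$, so \eqref{eq:deriv} and \eqref{eq:mom} give
\begin{equation}\label{eq:R}
R_\vt(x,y)=x+y-l_{\sqrt p}(x,y),\qquad R_\vt(1,1)=2-2\Phi(\sqrt p/2).
\end{equation}

\begin{prop}\label{prop:exp}
Fix $m\ge1$ and $M>1$. There is a constant $K$ such that, for $\vt,\vt'\in[1/M,M]^m$ and $\eps\in(0,1]$,
\[
R_{\vt,\eps}=R_\vt+\eps B_\vt+\eps^2Q_{\vt,\eps},\qquad \|Q_{\vt,\eps}\|\le K,\qquad \|Q_{\vt,\eps}-Q_{\vt',\eps}\|\le K|\vt-\vt'| .
\]
The maps $\vt\mapsto R_\vt$ and $\vt\mapsto B_\vt$ are continuously differentiable from $(0,\infty)^m$ into the space of continuous functions on $[0,1]^2$.
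\end{prop}

The proof is given in Appendix~\ref{app:exp}. Note that $R_\vt$ and $B_\vt$ are determined by the law of $(Z_a^*,Z_b^*)$ above any threshold, however high.

\section{Latent variables and parameter identifiability}\label{sec:latent}

By \eqref{eq:R}, the first-order term depends on the path only through $p$. To read the second-order term, we transform it. The function $B_\vt$ is the distribution function of a signed measure on $(0,\infty)^2$, namely the image of $\lambda_\vt D_\vt$ under $x\mapsto(x_0,x_m)$. For $s>0$, define
\begin{equation}\label{eq:G}
G_\vt(s)=s\,e^{p(s+1)}+2(s+1)\,e^{-ps(s+1)/2}\int_{(0,1]\times(0,\infty)}(y/x)^s\dd B_\vt(x,y).
\end{equation}
The integral converges absolutely; see \eqref{eq:env} in the Appendix. By homogeneity, $G_\vt$ can be computed from the restrictions of $R_\vt$ and $B_\vt$ to $[0,1]^2$, without knowledge of $m$.

\begin{prop}\label{prop:G}
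For every $m\ge1$ and $\vt\in(0,\infty)^m$,
\begin{equation}\label{eq:key}
G_\vt(s)-\sum_{j=1}^{m-1}e^{\tau_j(s+1)}\longrightarrow0,\qquad s\to\infty .
\end{equation}
The gradient of the left-hand side with respect to $\vt$ tends to zero too.
\end{prop}

\begin{proof}
\emph{One edge.} Take $x=1$ and let $\kappa_\theta(s)=\E[N_\theta^s\,(A_\theta-C_\theta)(1,N_\theta)]$. By \eqref{eq:deriv},
\[
(A_\theta-C_\theta)\,q_\theta=\Phi(g)\Phi(\theta-g)-C_\theta\, q_\theta=\partial_y\{C_\theta\,\Phi(g)\}.
\]
We integrate by parts. The boundary terms vanish because $0\le C_\theta\le y$ and $\Phi(g)=\P(N_\theta>y)$. Hence
\[
\kappa_\theta(s)=-s\int_0^\infty y^{s-1}C_\theta(1,y)\,\P(N_\theta>y)\dd y .
\]
Write $C_\theta(1,y)=y-1+\pi_\theta(y)$, where $\pi_\theta(y)=l_\theta(1,y)-y$ satisfies $0\le\pi_\theta(y)\le\Phi(g)$. Then
\[
\kappa_\theta(s)=\mu_\theta(s)-\frac{s}{s+1}\mu_\theta(s+1)-r_\theta(s),\qquad r_\theta(s)=s\int_0^\infty y^{s-1}\pi_\theta(y)\Phi(g)\dd y .
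\]
With $\rho_\theta=r_\theta/\mu_\theta$, Eq.~\eqref{eq:mom} yields
\begin{equation}\label{eq:kappa}
\frac{\kappa_\theta(s)}{\mu_\theta(s)}=1-\frac{s}{s+1}e^{\theta^2(s+1)}-\rho_\theta(s).
\end{equation}

\emph{The remainder.} We have $\partial_\theta\pi_\theta=\phi(g)$ and $\partial_\theta\Phi(g)=\phi(g)(1-g/\theta)$. Moreover, $\Phi(g)\le e^{-g^2/2}$ for $g\le0$. Locally uniformly in $\theta$, it follows that
\[
\pi_\theta\Phi(g)+\bigl|\partial_\theta\{\pi_\theta\Phi(g)\}\bigr|\le
\begin{cases}Ke^{-3g^2/4}&\text{if }g\le0,\\ K&\text{if }g>0.\end{cases}
\]
The substitution $y=\exp(\theta^2/2-\theta g)$ gives, for $s\ge1$,
\[
r_\theta(s)+|\partial_\theta r_\theta(s)|\le Ks\,e^{s\theta^2/2}\Bigl(\int_0^\infty e^{-s\theta g}\dd g+\int_{-\infty}^0e^{-s\theta g-3g^2/4}\dd g\Bigr)\le Ks\,e^{s\theta^2/2+s^2\theta^2/3}.
\]
Since $\mu_\theta(s)=e^{s\theta^2/2+s^2\theta^2/2}$ and $\partial_\theta\ln\mu_\theta(s)=\theta s(s+1)$, we obtain
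\begin{equation}\label{eq:rho}
\rho_\theta(s)+|\partial_\theta\rho_\theta(s)|\le Ks^3e^{-\theta^2s^2/6},\qquad s\ge1 .
\end{equation}

\emph{The chain.} Let $W_0=1$ and $W_j=N_{\theta_1}\cdots N_{\theta_j}$, with independent factors. As $D_\vt$ is homogeneous of order one and $\int_0^1x_0\dd x_0=1/2$, the integral in \eqref{eq:G} equals $\frac12\E[W_m^sD_\vt(W_0,\ldots,W_m)]$. By homogeneity and independence,
\[
\E\bigl[W_m^s\,(A_{\theta_j}-C_{\theta_j})(W_{j-1},W_j)\bigr]=\prod_{i<j}\mu_{\theta_i}(s+1)\cdot\kappa_{\theta_j}(s)\cdot\prod_{i>j}\mu_{\theta_i}(s).
\]
Divide by $\E[W_m^s]=e^{ps(s+1)/2}$ and abbreviate $z_j=e^{\tau_j(s+1)}$. By \eqref{eq:D} and \eqref{eq:kappa},
\begin{align*}
\frac{\E[W_m^sD_\vt(W_0,\ldots,W_m)]}{\E[W_m^s]}
&=-1+\sum_{j=1}^m\Bigl(z_{j-1}-\frac{s}{s+1}z_j-z_{j-1}\rho_{\theta_j}(s)\Bigr)\\
&=-\frac{s}{s+1}z_m+\frac1{s+1}\sum_{j=1}^{m-1}z_j-\sum_{j=1}^mz_{j-1}\rho_{\theta_j}(s).
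\end{align*}
The left-hand side of \eqref{eq:key} is therefore equal to $-(s+1)\sum_{j=1}^mz_{j-1}\rho_{\theta_j}(s)$. The $z_j$ and their gradients grow at most exponentially in $s$, so both claims follow from \eqref{eq:rho}.
\end{proof}

\paragraph{Example.}
Take a chain with three nodes of which the middle one is latent. This is the basic example of non-identifiability in \citet{ams21}. The first-order term gives $\theta_1^2+\theta_2^2$. The second-order term gives $\theta_1^2=\lim_{s\to\infty}s^{-1}\ln G_\vt(s)$. If the two observed nodes were adjacent, $G_\vt(s)$ would tend to zero instead.
\smallskip

Call two models with the same set $U$ \emph{isomorphic} if there is an isomorphism between their trees that fixes each node of $U$ and preserves the edge parameters. Such models differ only in the labels of the latent nodes.

\begin{prop}\label{prop:identif}
\begin{itemize}
\item[(i)] The functions $R_\vt$ and $B_\vt$ determine the length $m$ and the vector $\vt$.
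\item[(ii)] Consider two models all of whose leaves belong to $U$. If $R_{\vt_{ab}}$ and $B_{\vt_{ab}}$ are the same in both models for all distinct $a,b\in U$, then the models are isomorphic.
\item[(iii)] On a given tree, $\theta$ is identifiable from the law of $Z^*_U$ if and only if every latent node has degree at least two.
\end{itemize}
\end{prop}

\begin{proof}
(i) Suppose that $\vt$ and $\vt'$, of lengths $m$ and $m'$, produce the same two functions. Then $p=p'$ by \eqref{eq:R}, and so $G_\vt=G_{\vt'}$. By Proposition~\ref{prop:G},
\[
\sum_{j<m}e^{\tau_j(s+1)}-\sum_{j<m'}e^{\tau'_j(s+1)}\longrightarrow0 .
\]
Within each sum, the exponents are positive and distinct. If the two sets of exponents were different, the largest element of their symmetric difference would make the expression unbounded. Hence $m=m'$ and $\tau_j=\tau'_j$ for all $j$.

(ii) By (i), the distances $m(a,b)$ for $a,b\in U$ agree. These determine the tree; see Lemma~\ref{lem:tree}. Every edge lies on a path between two leaves, so by (i) the parameters agree as well.

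(iii) Sufficiency holds because, again, every edge lies on a path between two leaves. For necessity, integrate a latent leaf out of \eqref{eq:dens}, with the root at another node. The result does not involve the parameter of the edge at that leaf.
\end{proof}

There is no conflict with the criterion of \citet{ams21}. They assume only that the data lie in the max-domain of attraction of the limit, an assumption that says nothing about second-order terms.

The Markov product of two bivariate copulas is
\[
(\mathcal C*\mathcal C')(u,v)=\int_0^1\partial_2\mathcal C(u,w)\,\partial_1\mathcal C'(w,v)\dd w .
\]
For a Markov chain with continuous margins, the copula of the endpoints is the product of the copulas of the consecutive pairs \citep{dno92}. Part (i) thus has the following consequence.

\begin{cor}
The Hüsler--Reiss copulas $\mathcal C_\theta$, $\theta\in(0,\infty)$, generate a free semigroup: if $\mathcal C_{\theta_1}*\cdots*\mathcal C_{\theta_m}=\mathcal C_{\theta'_1}*\cdots*\mathcal C_{\theta'_{m'}}$, then $m=m'$ and $\theta_j=\theta'_j$ for all $j$.
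\end{cor}

The three-clique condition of \citet{as23} improves in the same way when the cliques are max-stable.

\begin{cor}
Consider a Markov random field on a given connected block graph, whose maximal cliques have non-degenerate max-stable Hüsler--Reiss distributions with unit-Fréchet margins. Its parameters are identifiable from the observable variables if and only if every latent node belongs to at least two maximal cliques.
\end{cor}

\begin{proof}
There is one parameter per edge. Each inner node of a shortest path separates its predecessors from its successors, so the variables on the path form a Markov chain to which Proposition~\ref{prop:identif}(i) applies. If an endpoint of a shortest path belongs to a second clique, one more step into that clique gives again a shortest path. Under the stated condition, every edge can therefore be extended to a shortest path with observable endpoints. Conversely, if a latent node belongs to a single clique, the law of the other variables does not involve the parameters of the edges at that node.
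\end{proof}

\section{Estimation}\label{sec:estim}

Fix $U$ and $M\ge|U|$. Let $\Omega_M$ be the set of models, up to isomorphism, with at most $M$ nodes, with all leaves in $U$, and with all parameters in $[1/M,M]$. It is a finite union of compact cubes. If the trees of $\omega$ and $\omega'$ are related by an isomorphism fixing $U$, then this isomorphism is unique by Lemma~\ref{lem:tree}, and we put
\[
d(\omega,\omega')=\min(1,|\theta-\theta'|).
\]
Otherwise we put $d(\omega,\omega')=1$. This defines a metric. The risk $\E\,d(\hat\omega,\omega)$ bounds in particular the probability of selecting a wrong tree.

\subsection{A minimum distance estimator}

Let $\xi_1,\ldots,\xi_n$ be independent copies of a random vector $\xi=(\xi_u,u\in U)$ with unknown continuous margins $F_u$. Let $k\in\{1,\ldots,n\}$ and $\eps=k/n$. With $\hat F_u(z)=(n+1)^{-1}\sum_{i}\one\{\xi_{u,i}\le z\}$, define, for distinct $a,b\in U$,
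\begin{align*}
\hat R_{ab}(x,y)&=\frac1k\sum_{i=1}^n\one\bigl\{-\ln\hat F_a(\xi_{a,i})\le\eps x,\ -\ln\hat F_b(\xi_{b,i})\le\eps y\bigr\},\\
R^\xi_{ab,\eps}(x,y)&=\eps^{-1}\,\P\bigl(-\ln F_a(\xi_a)\le\eps x,\ -\ln F_b(\xi_b)\le\eps y\bigr).
\end{align*}
Our estimator is any minimizer
\[
\hat\omega\in\operatorname*{arg\,min}_{\omega\in\Omega_M}\ \max_{a\ne b\in U}\bigl\|\hat R_{ab}-R_{\vt_{ab}(\omega),\,k/n}\bigr\| .
\]
It depends only on the ranks of the $k$ largest observations in each margin. Like the estimator of \citet{eks18}, it matches empirical and model-based tail probabilities. The difference is that the model is evaluated at the threshold actually used, rather than in the limit. No penalty on the number of nodes is needed.

We measure the distance between the tail of $\xi$ and that of a model $\omega$ by
\[
\delta(\eps)=\eps^{-1}\max_{a\ne b\in U}\bigl\|R^\xi_{ab,\eps}-R_{\vt_{ab}(\omega),\eps}\bigr\| .
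\]
If $\xi$ has the copula of $Z_U^*$, then $\delta=0$. By Proposition~\ref{prop:exp}, the condition $\delta(\eps)\to0$ says that the bivariate tails of $\xi$ and $Z_U^*$ agree up to second order.

\begin{prop}\label{prop:upper}
There are $\eps_0,K>0$, depending only on $U$ and $M$, such that for every $\omega\in\Omega_M$, every $\xi$ with continuous margins, and all $1\le k\le\eps_0n$,
\[
\E\,d(\hat\omega,\omega)\le K\Bigl(\frac{n}{k^{3/2}}+\delta(k/n)\Bigr).
\]
The path sums $\hat p_{ab}$ of $\hat\omega$ satisfy $\E|\hat p_{ab}-p_{ab}|\le K\{k^{-1/2}+(k/n)\,\delta(k/n)\}$ for $a,b\in U$.
\end{prop}

The proof is given in Appendix~\ref{app:upper}. If $\delta(\eps)\to0$ and $n^{2/3}\ll k\ll n$, the tree is thus recovered with probability tending to one, including its nodes of degree two, and all edge parameters are estimated consistently.

Measurement errors of constant size perturb the tail of $Z^*$ at relative order $\eps$, which is the order of the signal. Nevertheless, they leave the signal intact, because at this order their effect is absorbed by the margins.

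\begin{prop}\label{prop:noise}
Let $\xi=Z_U^*+\eta$, where the random vector $\eta$ is independent of $Z^*$ and $\E|\eta|^2<\infty$. Then $\delta(\eps)\to0$ as $\eps\to0$.
\end{prop}

The proof is given in Appendix~\ref{app:noise}. The law of $\eta$ may be unknown, and its components may be dependent. The simulation model in \citet[Appendix~A.5]{ams21} is a special case.

\subsection{Optimality of the rate}

For the lower bound we give the statistician more information. The data are $n$ independent copies of $Z_U^*$, with known margins. Whenever $\max_{u\in U}Z_u^*\ge n/k$, the whole vector $Z_U^*$ is reported; otherwise, only this fact is. We call the result the \emph{censored sample at level $k$}.

\begin{prop}\label{prop:lower}
There are $\eps_0,K>0$, depending only on $U$ and $M$, such that the following statements hold for the censored sample at any level $1\le k\le\eps_0n$.
\begin{itemize}
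\item[(i)] If $\omega,\omega'\in\Omega_M$ have the same path sums $p_{ab}$ for $a,b\in U$, then the two error probabilities of any test between them add up to at least
\[
\tfrac12\exp\bigl\{-Kk^3n^{-2}\,d(\omega,\omega')^2\bigr\}.
\]
\item[(ii)] Let $\omega\in\Omega_M$ have a latent node of degree two and parameters in $(1/M,M)$. There is $c>0$, not depending on $n$ and $k$, such that every estimator $\tilde\omega$ satisfies
\[
\sup_{\omega'}\E_{\omega'}\,d(\tilde\omega,\omega')\ge c\,\min(1,n/k^{3/2}),
\]
where the supremum is over the models $\omega'\in\Omega_M$ with the same tree and the same path sums on $U$ as $\omega$.
\end{itemize}
\end{prop}

The proof is given in Appendix~\ref{app:lower}. Part (i) applies, for $M$ large enough, when $\omega'$ arises from $\omega$ by suppressing a latent node of degree two and adding the squared parameters of its edges. If $k=O(n^{2/3})$, even the presence of that node cannot be tested consistently.

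The two bounds match. Indeed, for small $k/n$, Chebyshev's inequality shows that, outside an event of probability $O(1/k)$, every margin has at least $k$ values above $n/(2k)$. In that case $\hat\omega$ can be computed from the censored sample at level $2k$. Since $1/k\le n/k^{3/2}$, the minimax rate is $\min(1,n/k^{3/2})$.

\section{Other max-stable edge distributions}\label{sec:other}

Now let $Z^*$ be a Markov tree with unit-Fréchet margins and general max-stable pairs on the edges, as in \citet{hps24}. Call a bivariate stdf $l$ \emph{regular} if it is twice continuously differentiable on $(0,\infty)^2$ and
\[
\partial_1\partial_2l<0,\qquad \lim_{x\downarrow0}\partial_1l(x,1)=\lim_{y\downarrow0}\partial_2l(1,y)=0 .
\]
Equivalently, the spectral measure has a positive continuous density on $(0,1)$ and no mass at the endpoints. The Hüsler--Reiss, logistic, negative logistic and Dirichlet models are regular. This time we look at the lower tail of $Z^*$, that is, at large values of $Y=1/Z^*$.

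\begin{prop}\label{prop:laplace}
Let the path from $a$ to $b$ have $m\ge1$ edges, all with regular stdfs. For $x,y>0$, there are positive numbers $c(x,y)$ and $I(x,y)$ such that
\begin{equation}\label{eq:laplace}
\P(Y_a>tx,\,Y_b>ty)\sim c(x,y)\;t^{(m-1)/2}\,e^{-tI(x,y)},\qquad t\to\infty .
\end{equation}
For Hüsler--Reiss edges, $I=l_{\theta_1+\cdots+\theta_m}$. For logistic edges, $l_j(x,y)=(x^{\nu_j}+y^{\nu_j})^{1/\nu_j}$ with $1<\nu_j<\infty$, the function $I$ and the length $m$ determine $(\nu_1,\ldots,\nu_m)$.
\end{prop}

The proof is given in Appendix~\ref{app:laplace}. The rate $I$ is obtained by minimizing over the intermediate variables, as in the calculus of gauge functions of \citet{nw22} and \citet{pw26}. For Hüsler--Reiss edges, the lower tail adds the parameters where the upper tail adds their squares; the computation is the one for composing Gaussian trade-off functions in \citet{drs22}. What matters here is the power of $t$, which gauge functions do not record. Each intermediate node contributes a factor $\sqrt t$, whatever the edge distributions.

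\begin{cor}
Among Markov trees with regular max-stable edges and with all leaves in $U$, the bivariate margins of $Z_U^*$ determine the tree up to the labels of the latent nodes. A pair $(Z_a^*,Z_b^*)$ is max-stable only if $a$ and $b$ are adjacent. Within the logistic family, the edge parameters are determined as well.
\end{cor}

\begin{proof}
Relation \eqref{eq:laplace} determines first $I$ and then $m(a,b)$. Apply Lemma~\ref{lem:tree} and, for logistic edges, the last claim of Proposition~\ref{prop:laplace}. For a max-stable pair, the left-hand side of \eqref{eq:laplace} is exactly exponential in $t$, which forces $m=1$.
\end{proof}

Some regularity is needed. Two consecutive max-autoregressive steps combine into a single one, so that a latent node between them leaves no trace.

\section{Conclusion}\label{sec:concl}

For the Hüsler--Reiss Markov tree, the need for latent nodes to have degree three is a feature of the max-stable limit. The next term of the tail expansion identifies every latent node that is not a leaf, together with all edge parameters. This information survives unknown margins and additive noise. It can be extracted from $k$ exceedances precisely when $k/n^{2/3}\to\infty$.

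The upper-tail results rest on the data agreeing with $Z^*$ up to second order, which is a stronger assumption than membership of the max-domain of attraction. Also, the constants in Proposition~\ref{prop:upper} come from a compactness argument, and we have not quantified their growth with the length of the latent chains. Finally, for general regular edges we have identified the tree but not the edge distributions. We do not know whether the set of all regular extreme-value copulas generates a free semigroup.

\appendix
\section{Appendix}

\subsection{Bounds on the density and proof of Proposition~\ref{prop:exp}}\label{app:exp}

Fix a tree, and let all parameters lie in $[1/M,M]$. Consider first a single edge. If $y\ge x$, then $g\le\theta/2$. As $\Phi/\phi$ is increasing, it follows that $A_\theta\le\theta y\,\Phi(g)/\phi(g)\le Ky$. By symmetry, $A_\theta\le K(x+y)$ for all $x,y$. Further, $0\le C_\theta\le y$ and $|\partial_\theta C_\theta|\le x$. From $\partial_\theta g=1-g/\theta$ and $\phi(z)/\Phi(z)\le K(1+|z|)$ we get
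\[
|\partial_\theta\ln q_\theta|+|\partial_\theta\ln A_\theta|\le K\{1+\ln^2(x/y)\}.
\]

Put $\Psi(x)=1+\sum_{v\in V}x_v+\sum_{(a,b)\in E_o}\ln^2(x_a/x_b)$, and let $\nabla$ be the gradient in $\theta$. The function $L=L_{\theta,\eps}$ is a polynomial in the quantities $\eps A_{\theta_e}$, times an exponential with non-positive exponent. Hence $L$, its first two derivatives in $\eps$, and the gradients of these three functions are bounded by $K\Psi^K$ for $\eps\in[0,1]$. At $\eps=0$ we have $L=1$ and $\partial_\eps L=D$. Taylor's formula, together with direct differentiation of $\ln\lambda$ and $\ln L$, gives
\begin{equation}\label{eq:bounds}
\begin{aligned}
L+|D|+|\nabla D|+|\nabla\ln\lambda|&\le K\Psi^K,\\
|L-1|+|\nabla\ln L|&\le K\eps\,\Psi^K,\\
|L-1-\eps D|+|\nabla(L-1-\eps D)|&\le K\eps^2\,\Psi^K.
\end{aligned}
\end{equation}

A comparison of normal densities shows that $q_\theta\le Kq_{2M}$ for $\theta\in[1/M,M]$. Lognormal variables have moments of all orders. Therefore, for all $u,v\in V$ and $r,s\ge0$,
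\begin{equation}\label{eq:env}
\int_{\{x_u\le1\}}\Psi(x)^r\,(x_v/x_u)^s\sup_{\theta\in[1/M,M]^E}\lambda_\theta(x)\dd x<\infty .
\end{equation}
This envelope justifies the differentiations under the integral sign below.

For a chain, $Q_{\vt,\eps}(x,y)$ is the integral of $\eps^{-2}\lambda(L-1-\eps D)$ over $\{x_0\le x,x_m\le y\}$. By \eqref{eq:bounds} and \eqref{eq:env}, this integral and its gradient are bounded uniformly in $\eps$, $\vt$ and $(x,y)\in[0,1]^2$. By dominated convergence, $\vt\mapsto\lambda_\vt$ and $\vt\mapsto\lambda_\vt D_\vt$ are continuously differentiable as maps into $L^1(\{x_0\le1\})$. This proves Proposition~\ref{prop:exp}.\qed

\subsection{Recovering a tree from distances}

The following fact is classical; see \citet[Chapter~7]{semple03}. We include a proof because nodes of degree two are usually excluded from its statement.

\begin{lem}\label{lem:tree}
Suppose that two trees contain $U$, have all their leaves in $U$, and give the same distances $m(a,b)$ for $a,b\in U$. Then there is a unique isomorphism between them that fixes each node of $U$.
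\end{lem}

\begin{proof}
Put $\iota(v)=(m(v,u),u\in U)$. Extending the path from $v$ to $w$ until it reaches a leaf shows that $m(v,w)=|\iota(v)-\iota(w)|$. So $\iota$ is injective, and the set $\iota(V)$ determines the edges. Every node $v$ lies on a path between some $a,b\in U$, say at distance $i$ from $a$. For any $u\in U$, it then lies on the path from $a$ to $u$ or on the path from $b$ to $u$. Hence
\[
m(v,u)=\max\{m(a,u)-i,\ m(b,u)-m(a,b)+i\}.
\]
Letting $a,b\in U$ and $0\le i\le m(a,b)$ vary, we see that $\iota(V)$ is the same for both trees. Uniqueness holds because an isomorphism fixing $U$ preserves $\iota$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

For two parameter lists, put $d(\vt,\vt')=\min(1,|\vt-\vt'|)$ if their lengths agree and $d(\vt,\vt')=1$ otherwise. By Lemma~\ref{lem:tree}, and since every edge lies on a path between two leaves,
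\begin{equation}\label{eq:dmax}
d(\omega,\omega')=\max_{a\ne b\in U}d(\vt_{ab},\vt'_{ab}).
\end{equation}

\begin{lem}\label{lem:stab}
There are $c,\eps_0>0$ such that, for all lists $\vt,\vt'$ of length at most $M$ with entries in $[1/M,M]$ and for all $\eps\le\eps_0$,
\[
\|R_{\vt,\eps}-R_{\vt',\eps}\|\ge c\,\{|p-p'|+\eps\,d(\vt,\vt')\}.
\]
\end{lem}

\begin{proof}
We first show that $\vt\mapsto(R_\vt,B_\vt)$ has an injective derivative. Let a dot denote the derivative in some direction, and suppose that $\dot R=\dot B=0$ on $[0,1]^2$. Then $\dot p=0$ by \eqref{eq:R}. By homogeneity, $\dot B$ vanishes everywhere, and so does the signed measure of which it is the distribution function. Differentiating \eqref{eq:G} gives $\dot G(s)=0$ for all $s>0$. By Proposition~\ref{prop:G},
\[
(s+1)\sum_{j<m}\dot\tau_j\,e^{\tau_j(s+1)}\longrightarrow0 .
\]
The exponents being positive and distinct, all $\dot\tau_j$ vanish. The direction is thus zero.

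Next we claim that
\begin{equation}\label{eq:bilip}
\|R_\vt-R_{\vt'}\|+\|B_\vt-B_{\vt'}\|\ge c\,d(\vt,\vt').
\end{equation}
For lists of different lengths, this follows from Proposition~\ref{prop:identif}(i) and compactness. For lists of equal length, suppose that the left-hand side divided by $|\vt-\vt'|$ tends to zero along a sequence. Pass to a subsequence along which $\vt$, $\vt'$ and $(\vt-\vt')/|\vt-\vt'|$ converge. The first two limits coincide by Proposition~\ref{prop:identif}(i). By continuous differentiability, the third limit is a non-zero vector in the kernel of the derivative, a contradiction.

Finally, put $F=(R_\vt-R_{\vt'})+\eps(B_\vt-B_{\vt'})$. By homogeneity,
\[
F(x,y)-2F(x/2,y/2)=\tfrac\eps2\,(B_\vt-B_{\vt'})(x,y).
\]
Hence $\eps\|B_\vt-B_{\vt'}\|\le6\|F\|$ and $\|R_\vt-R_{\vt'}\|\le7\|F\|$. Together with \eqref{eq:R} and \eqref{eq:bilip}, this gives $\|F\|\ge c\{|p-p'|+\eps\,d(\vt,\vt')\}$. By Proposition~\ref{prop:exp}, $R_{\vt,\eps}-R_{\vt',\eps}$ differs from $F$ by at most $K\eps^2d(\vt,\vt')$, which can be absorbed if $\eps_0$ is small.
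\end{proof}

The stochastic error is bounded by a standard argument.

\begin{lem}\label{lem:emp}
There is a universal constant $K$ such that $\E\|\hat R_{ab}-R^\xi_{ab,\eps}\|\le Kk^{-1/2}$.
\end{lem}

\begin{proof}
For $x\in[0,1]$ and $y\in[0,\infty]$, let $S(x,y)$ count the indices $i$ with $-\ln F_a(\xi_{a,i})\le\eps x$ and $-\ln F_b(\xi_{b,i})\le\eps y$. The total $J=S(1,\infty)$ is binomial with mean at most $k$. Given $J\ge1$, the function $S/J$ is the empirical distribution function of $J$ independent points with distribution function $\E S/\E J$. By \citet{kiefer61}, the supremum distance between the two exceeds $r/\sqrt J$ with probability at most $Ke^{-r^2}$, whatever the distribution. Thus
\[
\E\sup|S-\E S|\le K\,\E\sqrt J+\E|J-\E J|\le K\sqrt k,
\]
where $\E S=kR^\xi_{ab,\eps}$.

The sets $\{i:-\ln\hat F_a(\xi_{a,i})\le\eps x\}$ and $\{i:-\ln F_a(\xi_{a,i})\le\eps x\}$ are nested. The first has $\lfloor(n+1)(1-e^{-\eps x})\rfloor$ elements, which is within one of $\E S(x,\infty)$. The second has $S(x,\infty)$ elements. Their symmetric difference therefore has at most $1+\sup|S-\E S|$ elements. The same argument applies with $a$ and $b$ interchanged, so that $\E\|k\hat R_{ab}-S\|\le K\sqrt k$.
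\end{proof}

By the definition of $\hat\omega$ and the triangle inequality,
\[
\max_{a\ne b}\|R_{\vt_{ab}(\hat\omega),\eps}-R_{\vt_{ab}(\omega),\eps}\|\le2\max_{a\ne b}\|\hat R_{ab}-R^\xi_{ab,\eps}\|+2\eps\,\delta(\eps).
\]
By Lemma~\ref{lem:stab} and \eqref{eq:dmax}, the left-hand side is at least $c\,\eps\,d(\hat\omega,\omega)$, and also at least $c\,|\hat p_{ab}-p_{ab}|$. Take expectations and use Lemma~\ref{lem:emp}. Since $\eps^{-1}k^{-1/2}=n/k^{3/2}$, the proposition follows.\qed

\subsection{Proof of Proposition~\ref{prop:noise}}\label{app:noise}

Shifts do not change the copula, so we may assume that $\E\eta=0$. Fix $a\ne b$, write $\eta$ for $(\eta_a,\eta_b)$, drop the index $\vt$, and put $t=1/\eps$. Operations on vectors are componentwise. Let $\bar F(z)=\P(Z_a^*>z_1,Z_b^*>z_2)$. By Proposition~\ref{prop:exp} and homogeneity,
\[
\bar F(z)=R(1/z)+B(1/z)+O(t^{-3})\qquad\text{uniformly in }z\in[t/2,\infty)^2 .
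\]
The event $\mathcal A=\{|\eta|\le t/2\}$ has probability $1-o(t^{-2})$. The following estimates are uniform in $z\in[t,\infty)^2$.

By \eqref{eq:deriv} and \eqref{eq:R}, the functions $\partial_xR$, $x\partial_x^2R$ and $y\partial_x\partial_yR$ are bounded, and so are their counterparts with $x$ and $y$ interchanged. On $[t/2,\infty)^2$, the function $h(z)=R(1/z)$ thus has first derivatives $O(t^{-2})$ and second derivatives $O(t^{-3})$. Since $\E[\eta\one_{\mathcal A}]\to0$, Taylor's formula gives
\[
\E\bigl[\{h(z-\eta)-h(z)\}\one_{\mathcal A}\bigr]=o(t^{-2}).
\]
On $\mathcal A$, we have $|t/(z-\eta)-t/z|\le2|\eta|/t$. The function $B$ is homogeneous of order two and uniformly continuous on $[0,2]^2$. By dominated convergence,
\[
\E\bigl[\{B(1/(z-\eta))-B(1/z)\}\one_{\mathcal A}\bigr]=o(t^{-2}).
\]
Consequently, $\P(\xi_a>z_1,\xi_b>z_2)=\E\bar F(z-\eta)=\bar F(z)+o(t^{-2})$.

The same Taylor argument, applied to $1-e^{-1/z_1}$, gives $\P(\xi_a>z_1)=1-e^{-1/z_1}+o(t^{-2})$. The events $\{\xi_a>t/x\}$ and $\{-\ln F_a(\xi_a)\le\eps x\}$ are nested, and their probabilities thus differ by $o(\eps^2)$, uniformly in $x\in(0,1]$. The same holds for $b$. Hence $\|R^\xi_{ab,\eps}-R_{\vt_{ab},\eps}\|=o(\eps)$.\qed

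\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

Let $P_\omega$ be the law of one censored observation, expressed in terms of $x_U=Y_U/\eps$. Let $H^2(P,P')=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dP'})^2$. We show that models with the same path sums on $U$ satisfy
\begin{equation}\label{eq:hell}
H^2(P_\omega,P_{\omega'})\le K\eps^3\,d(\omega,\omega')^2 .
\end{equation}

Let $\Lambda$ be the measure with density $\lambda_\theta$ on $\{\min_{u\in U}x_u\le1\}$. Its mass is at most $|U|$. Let $\lambda_U$ be the density of its margin $x_U$, and write $\langle f\rangle$ for the conditional expectation of $f$ given $x_U$ under $\Lambda$. Under $\lambda_\theta$, and given $x_u$, the vector $(\ln(x_v/x_u),v\in U)$ is Gaussian with means $p_{uv}/2$ and covariances $(p_{uv}+p_{uw}-p_{vw})/2$. Hence $\lambda_U$ is the same for both models. With $\bar L=\langle L\rangle$, the law $P_\omega$ has density $\eps\lambda_U\bar L$ on the exceedance region. Its remaining mass is an atom of size $1-\eps\int L\dd\Lambda\ge1-|U|\eps$, which is at least $1/2$ for small $\eps$.

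\emph{Different trees.} By Jensen's inequality, \eqref{eq:bounds} and \eqref{eq:env},
\[
\int(\sqrt{\bar L}-1)^2\lambda_U\le\int(L-1)^2\dd\Lambda\le K\eps^2
\]
for each of the two models. The exceedance region thus contributes at most $K\eps^3$ to $H^2$. The two atoms differ by $O(\eps^2)$ and contribute $O(\eps^4)$. This proves \eqref{eq:hell} when $d=1$.

\emph{The same tree.} Write $d=d(\omega,\omega')$. Interpolate linearly between $(\theta_e^2)_e$ and $(\theta_e'^2)_e$ over a unit interval, and let a dot denote the derivative along this segment. The parameters stay in $[1/M,M]$ and $|\dot\theta|\le Kd$. The path sums on $U$ stay constant, and so does $\lambda_U$. The score $S=\dot\lambda/\lambda$ therefore satisfies $\langle S\rangle=0$, and
\[
\dot{\bar L}=\langle LS\rangle+\langle\dot L\rangle=\langle(L-\bar L)S\rangle+\langle\dot L\rangle .
\]
By the Cauchy--Schwarz inequality, $\langle\dot L\rangle^2\le\bar L\,\langle\dot L^2/L\rangle$ and
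\begin{align*}
\langle(L-\bar L)S\rangle^2&\le\bigl\langle(\sqrt L+\sqrt{\bar L})^2\bigr\rangle\,\bigl\langle(\sqrt L-\sqrt{\bar L})^2S^2\bigr\rangle\\
&\le8\bar L\,\bigl\langle\{(L-1)^2+(\bar L-1)^2\}S^2\bigr\rangle .
\end{align*}
Conditional expectation contracts the norm $\|\cdot\|_4$ of $L^4(\Lambda)$. Using \eqref{eq:bounds} and \eqref{eq:env}, we find
\[
\int\frac{\dot{\bar L}^2}{\bar L}\,\lambda_U\le K\,\|L-1\|_4^2\,\|S\|_4^2+K\int L\,(\dot L/L)^2\dd\Lambda\le K\eps^2d^2 .
\]
The derivative of $\sqrt{\bar L}$ is $\dot{\bar L}/(2\sqrt{\bar L})$. Integration along the segment then shows that the exceedance region contributes at most $K\eps^3d^2$ to $H^2$. The size of the atom has derivative $-\eps\int\{(L-1)S+\dot L\}\dd\Lambda=O(\eps^2d)$, so the atom contributes $O(\eps^4d^2)$. This proves \eqref{eq:hell}.

\emph{Conclusion.} By Le Cam's inequality \citep[Lemma~2.3]{tsy09}, we have, for small $\eps$,
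\[
\int\min(\mathrm dP_\omega^{\otimes n},\mathrm dP_{\omega'}^{\otimes n})\ge\tfrac12(1-H^2/2)^{2n}\ge\tfrac12\exp(-Kn\eps^3d^2).
\]
The left-hand side is the smallest possible sum of error probabilities, and $n\eps^3=k^3/n^2$. This gives (i).

For (ii), let $e$ and $e'$ be the edges at the latent node of degree two. Replacing $(\theta_e^2,\theta_{e'}^2)$ by $(\theta_e^2+w,\theta_{e'}^2-w)$ preserves all path sums on $U$. For a small $c>0$ depending only on $\omega$ and $M$, we obtain in this way a model $\omega'\in\Omega_M$ at distance $d=c\min(1,n/k^{3/2})$ from $\omega$. By the triangle inequality, the risks of any estimator at $\omega$ and $\omega'$ add up to at least $d$ times the integral in the last display. That integral is bounded away from zero.\qed

\subsection{Proof of Proposition~\ref{prop:laplace}}\label{app:laplace}

The case $m=1$ is immediate, so let $m\ge2$. Let $l_1,\ldots,l_m$ be the stdfs along the path and $q_j=-\partial_1\partial_2l_j>0$. Put $x_0=x$ and $x_m=y$, and evaluate functions with index $j$ at $(x_{j-1},x_j)$. The $j$th pair has density $(\partial_1l_j\,\partial_2l_j+q_j)e^{-l_j}$. Integrating the joint density over the two endpoints and rescaling the other variables by $t$, we get
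\begin{equation}\label{eq:int}
\P(Y_a>tx,Y_b>ty)=t^{m-1}\int_{(0,\infty)^{m-1}}\psi_t\,e^{-tS}\dd x_1\cdots\dd x_{m-1},
\end{equation}
where
\[
S=\sum_{j=1}^ml_j-\sum_{j=1}^{m-1}x_j,\qquad \psi_t=\partial_2l_1\cdot\prod_{j=2}^{m-1}\bigl(\partial_1l_j\,\partial_2l_j+q_j/t\bigr)\cdot\partial_1l_m .
\]

By homogeneity of the $l_j$, the Hessian of $S$ is the quadratic form
\[
(v_1,\ldots,v_{m-1})\mapsto\sum_{j=1}^mq_j\,x_{j-1}x_j\Bigl(\frac{v_{j-1}}{x_{j-1}}-\frac{v_j}{x_j}\Bigr)^2,\qquad v_0=v_m=0,
\]
which is positive definite. To find a critical point, put $r_j=x_{j-1}/x_j$ and
\[
\alpha_j(r)=\partial_1l_j(r,1),\qquad\beta_j(r)=1-\partial_2l_j(r,1).
\]
By regularity and the bounds $\max(x,y)\le l_j(x,y)\le x+y$, both maps are increasing homeomorphisms from $(0,\infty)$ onto $(0,1)$. The critical point equations are
\begin{equation}\label{eq:crit}
\alpha_{j+1}(r_{j+1})=\beta_j(r_j),\qquad j=1,\ldots,m-1 .
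\end{equation}
They make each $r_j$, and hence the product $r_1\cdots r_m$, the image of $r_1$ under an increasing homeomorphism of $(0,\infty)$. Exactly one value of $r_1$ therefore satisfies $r_1\cdots r_m=x/y$. So $S$ has a unique, non-degenerate minimum in the interior. Call its value $I(x,y)$; it is at least $x$.

As $t\to\infty$, the function $\psi_t$ decreases locally uniformly to a positive continuous function. By Laplace's method, a small ball around the minimizer contributes $(c+o(1))\,t^{-(m-1)/2}e^{-tI}$ to the integral in \eqref{eq:int}, with $c>0$. Outside the ball, convexity gives $S\ge I+\zeta$ for some $\zeta>0$. For $t\ge1$, the contribution of that region is at most
\[
e^{-(t-1)(I+\zeta)}\int\psi_1e^{-S}\le e^{-(t-1)(I+\zeta)},
\]
by \eqref{eq:int} with $t=1$. This proves \eqref{eq:laplace}.

By the implicit function theorem, the minimizer is continuously differentiable in $(x,y)$. Differentiating the minimum, and using that $I$ is homogeneous of order one, gives
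\begin{equation}\label{eq:envel}
\partial_xI=\alpha_1(r_1),\qquad 1-\partial_yI=\beta_m(r_m),\qquad I=x\,\partial_xI+y\,\partial_yI .
\end{equation}

\emph{Hüsler--Reiss edges.} With $g_j=\theta_j/2+\theta_j^{-1}\ln r_j$, we have $\alpha_j(r_j)=\Phi(g_j)$ and $\beta_j(r_j)=\Phi(g_j-\theta_j)$. So \eqref{eq:crit} reads $g_{j+1}=g_j-\theta_j$. Define $g_{m+1}$ by the same rule, and put $\sigma=\theta_1+\cdots+\theta_m$. Then $\ln r_j=(g_j^2-g_{j+1}^2)/2$, and summation gives $\ln(x/y)=\sigma g_1-\sigma^2/2$. By \eqref{eq:envel},
\[
I(x,y)=x\,\Phi(g_1)+y\,\Phi(\sigma-g_1)=l_\sigma(x,y).
\]

\emph{Logistic edges.} Put $f_j=\beta_j\circ\alpha_j^{-1}$. By \eqref{eq:crit} and \eqref{eq:envel}, we have $1-\partial_yI=f_m\circ\cdots\circ f_1(\partial_xI)$. As $\partial_xI$ ranges over $(0,1)$, the function $I$ determines this composition. With $\gamma_j=\nu_j/(\nu_j-1)>1$,
\[
f_j(w)=1-(1-w^{\gamma_j})^{1/\gamma_j}=\frac{w^{\gamma_j}}{\gamma_j}\Bigl\{1+\frac{\gamma_j-1}{2\gamma_j}\,w^{\gamma_j}+o(w^{\gamma_j})\Bigr\},\qquad w\downarrow0 .
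\]
Since all $\gamma_j$ exceed one, the composition equals $c\,w^{\gamma_1\cdots\gamma_m}\{1+c'w^{\gamma_1}+o(w^{\gamma_1})\}$ with $c,c'>0$. This expansion determines $\gamma_1$. Compose with $f_1^{-1}$ and repeat to obtain $\gamma_2,\ldots,\gamma_m$.\qed

\end{document}
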